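# Inequality Constraints and the Cost of Solving Recursive Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time iteration converges in concave dynamic models with inequality constraints, and it is often recommended when there are many state variables. This paper determines when such models can be solved at polynomial cost. The problems are bounded and concave, the discount factor $\beta$ is fixed, and the return function is smooth and strongly concave in the choice, with fixed curvature bounds. Cost is the worst-case number of shock draws and static optimizations needed to find the policy at a given state within $\varepsilon$. The constraints satisfy a second-order qualification under which a change in the state forces a change at most $\theta$ times as large in the choice. If $\beta\theta^2<1$, a randomized form of time iteration has a cost that is polynomial in $1/\varepsilon$ and independent of the dimension. If $\beta\theta^2\ge1$, no algorithm is polynomial in the dimension and $1/\varepsilon$, even with quadratic returns and linear constraints. Below, at and above the threshold, the logarithm of the optimal dimension-free cost is of order $\log(1/\varepsilon)$, $\log(1/\varepsilon)\log\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$. When $\theta$ varies with a finite Markov regime, a spectral radius replaces $\beta\theta^2$.

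JEL-classification: C61, C63.

Keywords: Inequality constraints; Time iteration; Curse of dimensionality; Envelope theorem; Computational complexity.

## 1. Introduction

Many dynamic models combine occasionally binding constraints with a large state vector. Multi-country economies with irreversible investment are one instance (Brumm and Scheidegger 2017). Portfolio problems with position limits, and firms with debts of several maturities, are others. Rendahl (2006) proved that the $n$-step value functions of a concave problem remain differentiable when linearly independent constraints bind, and deduced that time iteration converges. He also argued that time iteration copes with many state variables better than value function iteration does. Convergence, however, says nothing about cost. Can constrained economies be solved at a cost that is polynomial in their dimension and in the required accuracy?

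For general Lipschitz control problems, deterministic algorithms need exponential effort (Chow and Tsitsiklis 1989). Randomization helps when there are finitely many actions (Rust 1997; Kearns, Mansour and Ng 2002). For that case Beck, Jentzen, Kleinberg and Kruse (2025) obtain polynomial bounds by multilevel simulation, and Belomestny (2026) determines the order of the logarithm of the cost for a class with two actions. These results do not cover a high-dimensional continuous choice.

Continuous choices are treated in multistage stochastic programming. The sampling bounds of Shapiro and Nemirovski (2005) and Lan and Zhou (2021) are powers of $1/\varepsilon$ whose exponents grow with the number of stages. They are therefore not polynomial for a discounted problem, where the relevant horizon grows like $\log(1/\varepsilon)$. Şen, Hu and Kuhn (2026) remove this growth for a fixed number of nested expectations with one outer optimization. None of these papers identifies a property of the constraints that separates polynomial from superpolynomial cost.

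This paper identifies one. Call the change in the choice that the binding constraints force, per unit change in the state, their *pass-through*. It is zero for a debt limit, $1-\delta$ for irreversible investment, and the gross interest rate for a debt that must be rolled over. Consider all bounded, concave economies that are smooth and strongly concave in the choice, with a given discount factor $\beta$, given curvature bounds, and pass-through at most $\theta$ in the sense of Assumption 1. Let $N(\varepsilon)$ be the worst-case cost of finding the policy at a given state within $\varepsilon$. The main result, Proposition 4, implies

$$
\log N(\varepsilon)\asymp
\begin{cases}
\log(1/\varepsilon) & \text{if } \beta\theta^2<1,\\
\log(1/\varepsilon)\,\log\log(1/\varepsilon) & \text{if } \beta\theta^2=1,\\
\log^2(1/\varepsilon) & \text{if } \beta\theta^2>1 .
\end{cases}
$$

One version of time iteration attains all three orders. In the last two cases no algorithm is polynomial in the dimension and $1/\varepsilon$. The economies that show this have linear constraints, a return equal to minus a sum of squares, and can be chosen to satisfy all of Rendahl's assumptions. Under a standard hypothesis of complexity theory, the obstruction remains when the law of the shocks is given explicitly.

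The link between constraints and cost is a second-order envelope theorem. Rincón-Zapatero and Santos (2009) showed that differentiability of the limiting value function follows from a condition on discounted products of pass-through matrices. Cost turns out to depend on curvature, which a binding constraint carries back one period with the factor $\beta\theta^2$. The lower bound shows that the accumulated curvature obstructs every algorithm.

Section 2 contains the results and their proofs. Section 3 applies them to three kinds of constraint, and section 4 lists some open questions.

## 2. Theory

The argument has three steps. Proposition 1 bounds the curvature of the $n$-step value functions, Proposition 2 turns this bound into an algorithm, and Proposition 3 constructs hard economies. Proposition 4 combines them, and Proposition 5 treats explicitly given economies.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the associated operator norm. The Bellman equation is

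$$
v(x,z)=\max_{y\in\Gamma(x,z)}\Big\{F(x,y,z)+\beta\int_Z v(y,z')\,Q(z,dz')\Big\}. \tag{1}
$$

Fix $\beta\in(0,1)$, a number $L\ge1$, an irreducible stochastic matrix $P$ on a finite set of *regimes*, and a number $\theta_s>0$ for each regime $s$. The standing conditions are these.

i. $X\subset\mathbb R^\ell$ is open and convex, with diameter at most 1. $Z$ is a compact subset of a Euclidean space.

ii. $Q$ has the Feller property. Each $z$ has a regime $s(z)$, and under $Q(z,\cdot)$ the next regime has distribution $P(s(z),\cdot)$.

iii. $\Gamma$ is a continuous correspondence whose values are nonempty compact subsets of $X$. The graph $A_z$ of $\Gamma(\cdot,z)$ is convex.

iv. $F$ is continuous, and differentiable in $(x,y)$ near $A_z$. On $A_z$ it is concave, $|F|\le1$, $|\nabla F|\le1$, and $\nabla F$ is $L$-Lipschitz. The function $y\mapsto F(x,y,z)+\frac12|y|^2$ is concave on $\Gamma(x,z)$.

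Section 3 shows how models with other bounds are rescaled to fit these conditions.

Let $v_n$ be the value iterates from $v_0=0$. By standard results (Stokey, Lucas and Prescott 1989, section 9.2), $v_n$ and $v$ are continuous and concave in $x$, and $|v_n-v|\le\beta^n/(1-\beta)$. The corresponding maximizers $g_n$ and $g$ are unique.

**Assumption 1.** *For every $z$ and every $(x,y)\in A_z$ there is a matrix $B$ with $\|B\|\le\theta_{s(z)}$ such that, as $h\to0$,*

$$
\operatorname{dist}\big(y+Bh,\ \Gamma(x+h,z)\big)\le\tfrac L2|h|^2+o(|h|^2).
$$

The matrix $B$ is the pass-through. The first lemma shows how to find it.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

*(a) $\Gamma(x,z)=B(z)x+D(z)$ for a set $D(z)$ and a matrix with $\|B(z)\|\le\theta_{s(z)}$.*

*(b) $\Gamma$ is given by finitely many constraints $m_j(x,y,z)\le0$, twice continuously differentiable in $(x,y)$. At each feasible point the vector $m$ of binding constraints has Jacobians $J_x,J_y$, and $J_y$ has full row rank (LICQ). With $J_y^+=J_y^\top(J_yJ_y^\top)^{-1}$ and $B=-J_y^+J_x$, one has $\|B\|\le\theta_{s(z)}$ and*

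$$
\big|J_y^+\,\nabla^2m[(h,Bh),(h,Bh)]\big|\le L|h|^2\quad\text{for all }h .
$$

*Proof.* In case (a) the distance is zero. In case (b), take $B=0$ if no constraint binds. Otherwise solve $m(x+h,y+J_y^+\lambda,z)=0$ for $\lambda$ by the implicit function theorem. This gives the point

$$
y+Bh-\tfrac12J_y^+\nabla^2m[(h,Bh),(h,Bh)]+o(|h|^2).
$$

It is feasible for small $h$, since the other constraints remain slack. □

Let $\mathcal E$ be the class of all economies, of any dimension, that satisfy i–iv and Assumption 1. Define

$$
K=\beta\operatorname{diag}(\theta_s^2)\,P,\qquad \rho=\text{the spectral radius of }K,\qquad S_n=\sum_{j=0}^n\rho^j .
$$

With one regime, $\rho=\beta\theta^2$. Note that $S_n\ge1$ and $S_{n+n'}\le S_nS_{n'}$.

Fix an integer $\kappa$ with $1/\kappa\le\theta_s\le\kappa$ for all $s$. The letters $c$ and $C$ denote positive constants that depend only on $\beta,L,P,\kappa$ and may change from line to line.

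The row sums of $K$ give $\beta/\kappa^2\le\rho\le\beta\kappa^2$. Its positive Perron eigenvector $\phi$ thus satisfies $\phi_{s'}/\phi_s\le\kappa^4/P(s,s')$ whenever $P(s,s')>0$. By irreducibility, $\max\phi\le C\min\phi$. Hence, if $(s_j)$ is the regime chain started at $s$,

$$
c\rho^j\le(K^j\mathbf 1)_s=\beta^j\,\mathbb E_s\big[\theta_{s_0}^2\cdots\theta_{s_{j-1}}^2\big]\le C\rho^j. \tag{2}
$$

Cost is measured with the help of the *static problem*

$$
H(x,p,z)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+p\cdot y\}.
$$

Its maximizer is $Y(x,p,z)$. Its gradient in $x$, which exists by Lemma 3 below, is $H_x(x,p,z)$.

**Definition 1.** *An **operation** is a draw from $Q(z,\cdot)$ at a chosen $z$, or an evaluation of $(Y,H_x)$ at a chosen $(x,p,z)$. A randomized algorithm has **accuracy** $\varepsilon$ at $(x,z)$ if its output $\hat g$ satisfies $\mathbb E|\hat g-g(x,z)|^2\le\varepsilon^2$. Among algorithms with accuracy $\varepsilon$ at every state of every economy in $\mathcal E$, let $N(\varepsilon)$ be the infimum of the worst-case expected number of operations.*

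**2.1. Curvature.** Two lemmas prepare for Proposition 1. The first is a standard fact.

**Lemma 2.** *Let $f$ be continuous on an open convex set. Suppose that at each point $a$ there is a vector $e$ with*

$$
f(a+h)\ge f(a)+e\cdot h-\tfrac\Lambda2|h|^2-o(|h|^2).
$$

*Then $f+\frac\Lambda2|\cdot|^2$ is convex. If also $f-\frac\Lambda2|\cdot|^2$ is concave, then $\nabla f(a)=e$ and $\nabla f$ is $\Lambda$-Lipschitz.*

*Proof.* For $\Lambda'>\Lambda$, the function $\psi=f+\frac{\Lambda'}2|\cdot|^2$ satisfies $\psi(a+h)+\psi(a-h)>2\psi(a)$ for small $h\ne0$. So $\psi$ minus an affine function has no interior maximum on a segment, and $\psi$ is convex. Let $\Lambda'\downarrow\Lambda$.

Under the second hypothesis, the mollifications of $f$ have Hessians between $-\Lambda I$ and $\Lambda I$. Their gradients are $\Lambda$-Lipschitz and locally bounded, so the Arzelà–Ascoli theorem shows that $f$ has a $\Lambda$-Lipschitz gradient. The displayed inequality forces $\nabla f(a)=e$. □

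The next proof supports the value function from below, as in Benveniste and Scheinkman (1979), but keeps the second-order term.

**Lemma 3.** *Fix $z$ and write $\theta=\theta_{s(z)}$.*

*(a) Let $W$ be concave on $X$, with a $\Lambda$-Lipschitz gradient and $|\nabla W|\le G$. Let $f(x)=\max_{y\in\Gamma(x,z)}\{F(x,y,z)+W(y)\}$, with maximizer $y$ and pass-through $B$ at $(x,y)$. Then*

$$
\nabla f(x)=F_x+B^\top\big(F_y+\nabla W(y)\big), \tag{3}
$$

*and $\nabla f$ is Lipschitz with constant $L(2+\theta^2+G)+\theta^2\Lambda$.*

*(b) For $G\ge1$, the map $p\mapsto H_x(x,p,z)$ is $CG$-Lipschitz on $\{|p|\le G\}$.*

*Proof.* (a) Let $y_h$ be the point of $\Gamma(x+h,z)$ nearest to $y+Bh$. Since $y_h$ is feasible,

$$
f(x+h)\ge f(x)+F_x\cdot h+(F_y+\nabla W)\cdot(y_h-y)-\tfrac L2|h|^2-\tfrac{L+\Lambda}2|y_h-y|^2 .
$$

Let $e$ be the right side of (3). By Assumption 1,

$$
f(x+h)\ge f(x)+e\cdot h-\tfrac12\big[L(1+G)+L+(L+\Lambda)\theta^2\big]|h|^2-o(|h|^2).
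$$

Since $f$ is concave, Lemma 2 applies.

(b) Suppress $z$. Part (a) with $W(y)=p\cdot y$ shows that $H_x$ exists. Put $a=L(2+\kappa^2+2G)+\kappa$. Use $y_h$ as a candidate at $(x+h,p+h')$, and note that $|h'\cdot Bh|\le\frac\kappa2|(h,h')|^2$. For $|p|<2G$ this gives

$$
H(x+h,p+h')\ge H+H_x\cdot h+Y\cdot h'-\tfrac a2|(h,h')|^2-o(|(h,h')|^2).
$$

By Lemma 2, $H+\frac a2|\cdot|^2$ is jointly convex on $X\times\{|p|<2G\}$.

Concavity in $x$ gives $H(x+2h,p)\le H+2H_x\cdot h$. Strong concavity in $y$ gives $H(x,p+2h')\le H+2Y\cdot h'+2|h'|^2$. Applying joint convexity at the midpoint of these two points yields, for small $(h,h')$,

$$
H(x+h,p+h')\le H+H_x\cdot h+Y\cdot h'+\tfrac{a+2}2|(h,h')|^2 .
$$

Lemma 2, applied to $-H$ and then to $H$, shows that $(H_x,Y)$ is $(a+2)$-Lipschitz. □

Under LICQ the static first-order condition is $F_y+p=J_y^\top\mu$. Formula (3) then becomes Rendahl's envelope formula $H_x=F_x-J_x^\top\mu$.

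Write $W_n(y,z)=\beta\int v_{n-1}(y,z')\,Q(z,dz')$.

**Proposition 1.** *In every economy of $\mathcal E$, $v_n$ is differentiable in $x$. The norm and the Lipschitz constant of $\nabla v_n(\cdot,z)$ are at most $CS_n^2$. For $n\ge1$,*

$$
g_n(x,z)=Y(x,p,z),\qquad \nabla v_n(x,z)=H_x(x,p,z),\qquad\text{where } p=\nabla W_n(g_n(x,z),z). \tag{4}
$$

*If $\rho<1$, the limit $v(\cdot,z)$ also has a Lipschitz gradient.*

*Proof.* Define vectors indexed by regime by $G_0=\Lambda_0=0$ and

$$
G_n(s)=2\kappa+\beta\theta_s(PG_{n-1})_s,\qquad
\Lambda_n(s)=L(2+\kappa^2+\max G_{n-1})+(K\Lambda_{n-1})_s .
$$

Suppose that $G_{n-1}$ and $\Lambda_{n-1}$ bound the norm and the Lipschitz constant of $\nabla v_{n-1}$ in each regime. By dominated convergence, $\beta PG_{n-1}$ and $\beta P\Lambda_{n-1}$ do the same for $\nabla W_n$. By Lemma 3(a), $G_n$ and $\Lambda_n$ do so for $\nabla v_n$.

From $2a\le1+a^2$ and (2),

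$$
G_n(s)=2\kappa\sum_{j<n}\beta^j\,\mathbb E_s[\theta_{s_0}\cdots\theta_{s_{j-1}}]\le\kappa\sum_{j<n}\big(\beta^j+(K^j\mathbf 1)_s\big)\le CS_n .
$$

Therefore $\Lambda_n(s)\le CS_n\sum_{j<n}(K^j\mathbf 1)_s\le CS_n^2$.

The point $g_n(x,z)$ satisfies the first-order condition of the static problem at the stated $p$, so it equals $Y(x,p,z)$. Formula (3) gives the same gradient for both problems, which proves (4).

If $\rho<1$, the functions $v_n+\frac\Lambda2|\cdot|^2$ are convex for one fixed $\Lambda$. So is their limit, and Lemma 2 applies to the concave function $v$. □

**2.2. An algorithm.** The equations (4) are time iteration. They will now be solved only at the states where they are needed, without a grid.

Fix a horizon $n$. Let $\Lambda=CS_n^2\ge2$ be the bound of Proposition 1. Let $M=C\Lambda\ge1$ be the constant of Lemma 3(b) for $G=\Lambda$, and put $\tau=1/(1+\Lambda)$.

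**Definition 2.** ***Multilevel time iteration** consists of three procedures, defined for $1\le j\le n$ and $0<\delta\le\Lambda$, together with $\mathrm{Slope}_0=0$. Every call uses fresh randomness.*

*$\mathrm{Mean}_j(y,z,\delta)$. Put $\delta_i=2^{-i}\Lambda$, and let $J$ be the first index with $\delta_J\le\delta/2$. For each $i=1,\dots,J$, average*

$$
\mathrm{Slope}_{j-1}(y,z',\delta_i)-\mathrm{Slope}_{j-1}(y,z',\delta_{i-1})
$$

*over $9\cdot6^{J-i}$ independent draws $z'$ from $Q(z,\cdot)$. Add the $J$ averages, multiply by $\beta$, and return the projection of the result on the ball of radius $\Lambda$.*

*$\mathrm{Policy}_j(x,z,\delta)$. Put $y_0=Y(x,0,z)$ and $\eta_i^2=2\Lambda(1-\tau/2)^i$. Iterate*

$$
y_{i+1}=(1-\tau)y_i+\tau\,Y\big(x,\mathrm{Mean}_j(y_i,z,\eta_i),z\big),
$$

*and return the first $y_i$ for which $\eta_i^2\le\delta^2/2$.*

*$\mathrm{Slope}_j(x,z,\delta)$. If $\delta=\Lambda$, return 0. Otherwise compute $y=\mathrm{Policy}_j(x,z,\delta/(2M\Lambda))$ and $p=\mathrm{Mean}_j(y,z,\delta/(2M))$, and return $H_x(x,p,z)$.*

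The first procedure is multilevel Monte Carlo (Giles 2008). Beck et al. (2025) use it recursively, and Asi et al. (2021) apply it to optimizers. The second is a damped iteration on the Euler equation, known in optimization as the generalized conditional gradient method (see Ghadimi 2019).

**Proposition 2.** *Let $\varepsilon\le1/2$ and $t=\lceil\log(1/\varepsilon)\rceil$. For a suitable $n\le Ct$, the output of $\mathrm{Policy}_n(x,z,\varepsilon/2)$ is feasible and has accuracy $\varepsilon$, at every state of every economy in $\mathcal E$. It uses at most $(2S_t)^{Ct}$ operations, and $O(\ell)$ arithmetic steps per operation.*

*Proof.* The first claim is that $\mathrm{Slope}_j$ estimates $\nabla v_j$ with root mean square error at most $\delta$. This is clear for $j=0$ and for $\delta=\Lambda$. Assume it for $j-1$.

*The mean.* The expectations of the averages telescope, so before projection the bias relative to $\nabla W_j(y,z)$ is at most $\delta_J$. A difference at level $i$ has second moment at most $(\delta_i+\delta_{i-1})^2=9\cdot4^{J-i}\delta_J^2$. By independence, the total variance is at most $\sum_i(2/3)^{J-i}\delta_J^2\le3\delta_J^2$. Projection does not increase the error. The mean square error is therefore at most $4\delta_J^2\le\delta^2$.

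*The policy.* Write $f=F(x,\cdot,z)$, $W=W_j(\cdot,z)$, $\Psi=f+W$ and $y^*=g_j(x,z)$. Consider a step from $y$ that uses $p=\nabla W(y)+e$, and put $\hat y=Y(x,p,z)$ and $y^+=(1-\tau)y+\tau\hat y$. Strong concavity of $f$ contributes $\frac12\tau(1-\tau)|\hat y-y|^2$ to $\Psi(y^+)$. The curvature of $W$ costs at most $\frac12\Lambda\tau^2|\hat y-y|^2$, which is the same amount. Hence

$$
\Psi(y^+)\ge(1-\tau)\Psi(y)+\tau\big[f(\hat y)+W(y)+\nabla W(y)\cdot(\hat y-y)\big].
$$

Optimality of $\hat y$ gives $f(\hat y)+p\cdot\hat y\ge f(y^*)+p\cdot y^*+\frac12|\hat y-y^*|^2$. As $W$ is concave, the bracket is at least

$$
\Psi(y^*)+e\cdot(y^*-\hat y)+\tfrac12|\hat y-y^*|^2\ge\Psi(y^*)-\tfrac12|e|^2 .
$$

So $\Delta_i=\mathbb E[\Psi(y^*)-\Psi(y_i)]$ satisfies $\Delta_{i+1}\le(1-\tau)\Delta_i+\tau\eta_i^2/2$. Since $\Delta_0\le1+\Lambda\le\eta_0^2$, induction gives $\Delta_i\le\eta_i^2$. The output $y$ is a convex combination of feasible points, and

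$$
\tfrac12\mathbb E|y-y^*|^2\le\mathbb E[\Psi(y^*)-\Psi(y)]\le\tfrac12\delta^2. \tag{5}
$$

*The slope.* The vector $p$ computed by $\mathrm{Slope}_j$ differs from $\nabla W(y^*)$ by at most $\delta/(2M)+\Lambda\delta/(2M\Lambda)=\delta/M$ in root mean square. Both vectors lie in the ball of radius $\Lambda$. Lemma 3(b) and (4) complete the induction.

*The cost.* Suppose that $\mathrm{Slope}_{j-1}$ uses at most $a(\Lambda/\delta)^3$ operations, where $a\ge1$. Since $2^J<4\Lambda/\delta$, $\mathrm{Mean}_j$ uses at most

$$
\sum_{i=1}^J9\cdot6^{J-i}\cdot2a\,8^i\le72a\,8^J\le Ca(\Lambda/\delta)^3 .
$$

The tolerances used by $\mathrm{Policy}_j$ decrease geometrically and exceed $\delta/\sqrt2$, so their inverse cubes sum to at most $C\Lambda\delta^{-3}$. Thus $\mathrm{Policy}_j$ uses at most $C\Lambda a(\Lambda/\delta)^3$ operations, and $\mathrm{Slope}_j$ at most $C\Lambda^7a(\Lambda/\delta)^3$. By induction, $\mathrm{Policy}_n$ uses at most

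$$
(C\Lambda^7)^n(\Lambda/\delta)^3 \tag{6}
$$

operations. The remaining work is a bounded number of vector additions, scalings and projections on a ball per operation.

*The horizon.* Let $n$ be the first integer with $2\beta^n/(1-\beta)\le\varepsilon^2/4$, so that $n\le Ct$. The maximand in (1) differs from $F+W_n$ by at most $\beta^n/(1-\beta)$. By (5) with $\delta=\varepsilon/2$,

$$
\mathbb E\Big[v(x,z)-F(x,\hat g,z)-\beta\int v(\hat g,z')\,Q(z,dz')\Big]\le\tfrac12\varepsilon^2. \tag{7}
$$

Strong concavity gives $\mathbb E|\hat g-g(x,z)|^2\le\varepsilon^2$. Finally $S_n\le S_t^C$, so (6) is at most $(2S_t)^{Ct}$. □

**2.3. Hard economies.** In the economies constructed next, the optimal choice today reveals a symbol that is encoded in a large number of future events. The code is an iterated form of Shamir's (1979) secret sharing.

Fix an integer $r\ge2$ and put $k=r^r$. Choose a prime $q$ with $2r^2+2\le q\le r^4$. For $r=2$ take $q=11$, and otherwise use Bertrand's postulate. Let $\mathbb F_q$ be the field with $q$ elements, $I=\mathbb F_q\setminus\{0,1\}$, and $d=|I|^r$. Then $d\le q^r\le k^4$ and $q\le k^2$.

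A *labelling of depth $h$* assigns $a(\omega)\in\mathbb F_q$ to each word $\omega$ over $I$ of length at most $h$, subject to one rule. For each word of length less than $h$ there is a polynomial $f_\omega$ of degree at most $r$ with

$$
a(\omega)=f_\omega(0)+f_\omega(1),\qquad a(\omega i)=f_\omega(i)\quad(i\in I).
$$

The empty word $\emptyset$ is the *root*, and the words of length $h$ are the *leaves*. The labellings form a vector space over $\mathbb F_q$. Since $|I|>r$, the leaf labels determine all other labels and all the $f_\omega$.

Let $e_\chi$, $\chi\in\mathbb F_q$, be the unit vectors of $\mathbb R^q$. To a labelling $a$ of depth $r$ associate

$$
u^a=d^{-1/2}\big(e_{a(\omega)}\big)_{\omega\in I^r},\qquad w^a=e_{a(\emptyset)},\qquad \pi^a_{\omega,f}=d^{-1}\mathbf 1\{f=f_\omega\}.
$$

The coordinates of $\pi^a$ are indexed by words of length less than $r$ and polynomials of degree at most $r$. Let $\mathcal P$ be the convex hull of the points $(u^a,w^a,\pi^a)$.

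**Lemma 4.** *(a) For every set of fewer than $r^h$ leaves, some labelling of depth $h$ vanishes on that set and has root label 1.*

*(b) $\mathcal P$ has at most $3k^{10}$ coordinates and is described by $O(k^{10})$ linear inequalities.*

*(c) Let $a$ have depth $r$, let $(u,w,\pi)\in\mathcal P$, and put $\Delta=u^a\cdot(u^a-u)$. Then*

$$
\Delta\ge0,\qquad w^a\cdot(w^a-w)\le2\Delta,\qquad \pi^a\cdot(\pi^a-\pi)\le\Delta .
$$

*Proof.* (a) The case $h=0$ is trivial. For $h\ge1$, at most $r-1$ letters $i$ have $r^{h-1}$ or more of the given leaves below them. Choose $f$ of degree at most $r$ that vanishes at these letters and at 0, with $f(1)=1$. Below these letters use the zero labelling. Below any other letter $i$, use $f(i)$ times the labelling supplied by induction.

(b) There are fewer than $d$ words of length less than $r$, and $q^{r+1}$ polynomials. So each of $u,w,\pi$ has at most $k^{10}$ coordinates. Consider the system

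$$
\pi\ge0,\qquad \sum_f\pi_{\emptyset,f}=\frac1d,\qquad w_\chi=d\sum_{f(0)+f(1)=\chi}\pi_{\emptyset,f},
$$

$$
\sum_{f(i)=\chi}\pi_{\omega,f}=
\begin{cases}
\sum_{f(0)+f(1)=\chi}\pi_{\omega i,f} & \text{if }\omega i\text{ is not a leaf},\\
d^{-1/2}u_{\omega i,\chi} & \text{if }\omega i\text{ is a leaf}.
\end{cases}
$$

Every $(u^a,w^a,\pi^a)$ solves it. Conversely, given a solution, draw $f_\emptyset$ from the distribution $d\,\pi_{\emptyset,\cdot}$. Then draw each $f_{\omega i}$ from $d\,\pi_{\omega i,\cdot}$, conditioned on $f(0)+f(1)=f_\omega(i)$. By induction $f_\omega$ has distribution $d\,\pi_{\omega,\cdot}$, so the solution is the mean of a random $(u^a,w^a,\pi^a)$. This is the usual description of marginals on a tree (Wainwright and Jordan 2008).

(c) By linearity it suffices to consider the point associated with a labelling $a'$. Then $\Delta$ is the fraction of leaves at which $a$ and $a'$ differ.

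If two labels differ, so do their polynomials, and these agree at no more than $r$ letters. Different root labels therefore imply $\Delta\ge(1-r/|I|)^r\ge1/2$. This proves the bound for $w$. If $a\ne a'$, then $\Delta\ge1/d$, while $\pi^a\cdot(\pi^a-\pi^{a'})\le|\pi^a|^2\le1/d$. □

**Proposition 3.** *Let $n,T\ge1$ and suppose that $k^4\le256S_n$. There is a finite family of economies in $\mathcal E$ with the following properties.*

*(a) Its members differ only in $Q$. They have dimension $\ell\le3k^{10}+(n+1)k^2$, return function $F=-\frac12(|x|^2+|y|^2)$, and linear constraints.*

*(b) If $\varepsilon\le e^{-C(T+n)}$, every algorithm with accuracy $\varepsilon$ on the family makes at least $k^T/2$ draws in expectation on some member.*

*The family can be chosen to satisfy LICQ.*

*Proof.* There is one economy for each labelling $a$ of depth $rT$.

*Constants.* Define

$$
\lambda_s=\sum_{j=0}^n\beta^j\,\mathbb E_s\big[\theta_{s_1}^2\cdots\theta_{s_j}^2\big].
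$$

By (2) and the hypothesis,

$$
\theta_s^2\lambda_s=\beta^{-1}\sum_{j=1}^{n+1}(K^j\mathbf 1)_s\ge cS_n\ge cd .
$$

Let $\gamma_s$ be the largest integer power of two with $\gamma_s\le\theta_s$ and $\gamma_s^2\lambda_s\le d$. Put $\sigma_s=\gamma_s^2\lambda_s/d$. Then $\sigma\le\sigma_s\le1$ for a constant $\sigma>0$ that does not depend on $r$, $n$ or $T$. Set $R=\lceil7/(\beta\sigma)\rceil$.

The endogenous state is $x=(u,w,\pi,b^0,\dots,b^n)$, where $(u,w,\pi)$ lies in the space of $\mathcal P$ and each $b^j\in\mathbb R^q$. This gives the stated bound on $\ell$. Put

$$
\alpha=\frac1{4\ell(2\kappa)^{n+1}},\qquad \alpha_t=\alpha R^{t-T}\quad(0\le t\le T).
$$

Since $k^4\le256S_n\le e^{Cn}$, one has $\alpha_0/8\ge e^{-C(T+n)}$.

*Shocks.* At each date $t=1,\dots,T$ a word $\omega_t\in I^r$ is drawn uniformly, independently of the past and of the regime chain. For $t\le T$, the exogenous state records the regime, the date and the word $\omega^t=\omega_1\cdots\omega_t$. At date $T$ it also records a symbol $\chi\in\mathbb F_q$. After date $T$ it records only the regime and the fact that $T$ has passed.

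The finite set $Z$ contains all values of $\chi$. The transition into date $T$ sets $\chi=a(\omega^T)$, and this is the only place where $a$ enters. Fix a date-0 state $z_0$.

*Constraints.* The choice $y=(u',w',\pi',b'^0,\dots,b'^n)$ at date $t$ in regime $s$ must satisfy

$$
(u',w',\pi')\in
\begin{cases}
\alpha_t\mathcal P & t<T,\\
\{(0,\alpha_Te_\chi,0)\} & t=T,\\
\{0\} & t>T .
\end{cases}
$$

Let $\zeta=\gamma_s(d^{-1/2}w'-u_{\omega_t})$ if $1\le t\le T$, and $\zeta=0$ otherwise. The remaining constraints, read coordinate by coordinate, are

$$
\zeta\le b'^0\le\zeta+\alpha,\qquad \theta_sb^{j-1}\le b'^j\le\theta_sb^{j-1}+\alpha\quad(1\le j\le n). \tag{8}
$$

In words, $u_\omega$ is a provision for the event $\omega$. A shortfall must be borrowed, and the debt must be rolled over for $n$ periods at the gross rates $\theta_s$.

Let $X$ be the open box, centered at zero, with half-side $2\alpha$ in the coordinates of $(u,w,\pi)$ and $2\alpha(2\kappa)^{j+1}$ in those of $b^j$. Its diameter is at most 1. By (8), the sets $\Gamma(x,z)$ for $x\in X$ lie in $X$, uniformly away from its boundary.

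Moreover $\Gamma(x,z)=B(z)x+D(z)$, where $D(z)$ is a polytope. The matrix $B(z)$ maps distinct blocks of $x$ to distinct blocks of $y$, with factors $-\gamma_s$ or $\theta_s$. Hence $\|B(z)\|\le\theta_s$, and the economy belongs to $\mathcal E$.

*The optimal plan.* Start at $(0,z_0)$, and let $y_t=(u_t,w_t,\pi_t,b_t)$ be the choice at date $t$. The expected return is $-\frac{1+\beta}2\mathbb E\sum_t\beta^t|y_t|^2$. By (8), for $1\le t\le T$ and $0\le j\le n$,

$$
b^j_{t+j}\ge\theta_{s_{t+1}}\cdots\theta_{s_{t+j}}\,\gamma_{s_t}d^{-1/2}\big(w_t-\sqrt d\,u_{t-1,\omega_t}\big).
$$

Take positive parts, square, discount and sum. By the definitions of $\lambda_s$ and $\sigma_s$, the quantity $\mathbb E\sum_t\beta^t|y_t|^2$ is at least

$$
\mathbb E\sum_{t=0}^T\beta^t\big(|u_t|^2+|w_t|^2+|\pi_t|^2\big)
+\mathbb E\sum_{t=1}^T\beta^t\sigma_{s_t}\big|\big(w_t-\sqrt d\,u_{t-1,\omega_t}\big)_+\big|^2. \tag{9}
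$$

For $t<T$, let $a_t$ be the depth-$r$ labelling $\omega\mapsto a(\omega^t\omega)$. Consider the plan

$$
(u_t,w_t,\pi_t)=\alpha_t(u^{a_t},w^{a_t},\pi^{a_t}),
$$

with all debts at their lower bounds. Along this plan

$$
w_t-\sqrt d\,u_{t-1,\omega_t}=(\alpha_t-\alpha_{t-1})\,e_{a(\omega^t)}\ge0\qquad(1\le t\le T),
$$

so it attains equality in the bound (9). It remains to show that it minimizes (9).

Expression (9) is a differentiable convex function on a product of sets $\alpha_t\mathcal P$, one for each history of positive probability before date $T$. Fix such a history, and divide the gradient in its variables by $2\beta^t$ times its probability. At the proposed plan the result is $(-c_uu^{a_t},\,c_ww^{a_t},\,\alpha_t\pi^{a_t})$, where

$$
c_u=\beta\,\mathbb E[\sigma_{s_{t+1}}\mid s_t]\,(\alpha_{t+1}-\alpha_t)-\alpha_t\ge\big(\beta\sigma(R-1)-1\big)\alpha_t\ge5\alpha_t,
$$

$$
c_w=\alpha_t+\mathbf 1\{t\ge1\}\,\sigma_{s_t}(\alpha_t-\alpha_{t-1})\in[0,2\alpha_t].
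$$

For $(u,w,\pi)\in\mathcal P$, take the inner product with $(u-u^{a_t},w-w^{a_t},\pi-\pi^{a_t})$. By Lemma 4(c) it is at least $5\alpha_t\Delta-4\alpha_t\Delta-\alpha_t\Delta=0$. The plan is therefore optimal. In particular,

$$
\text{the }w\text{-component of }g(0,z_0)\text{ is }\alpha_0\,e_{a(\emptyset)}. \tag{10}
$$

*Counting draws.* Let an algorithm have accuracy $\varepsilon\le\alpha_0/8$. Its error is below $\alpha_0/2$ with probability at least $15/16$. In that event, (10) shows that the nearest vector $\alpha_0e_\chi$ to its $w$-component identifies $a(\emptyset)$.

Draw $a$ uniformly from all labellings. Static problems reveal nothing about $a$, and each draw from $Q$ reveals at most one leaf label. Condition on all randomness other than $a$, and on a complete run with fewer than $k^T=r^{rT}$ draws. The labellings that produce this run are exactly those with the observed leaf labels. This set is invariant under addition of the labelling from Lemma 4(a). So $a(\emptyset)$ is conditionally uniform, and

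$$
\tfrac{15}{16}\le\Pr(\text{at least }k^T\text{ draws})+\tfrac1q .
$$

Since $q\ge11$, the expected number of draws is at least $k^T/2$ on average over $a$, and hence for some $a$.

*LICQ.* Write each equation defining $D(z)$ as two inequalities, and relax every inequality by a small positive amount. A linearly dependent set of constraints can bind simultaneously only if its right-hand sides lie in a proper subspace. So LICQ holds for almost every relaxation. The matrices $B(z)$ are unchanged, and small relaxations keep $\Gamma$ inside $X$.

As the relaxations decrease to zero, the sets of feasible plans decrease to the original one. They are compact in the product topology and the objective is continuous, so $g(0,z_0)$ converges. Choose one relaxation that moves it by less than $\alpha_0/8$ for each of the finitely many labellings. The vectors $\alpha_0e_\chi$ are $\sqrt2\,\alpha_0$ apart, so the counting argument still applies. □

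**2.4. The threshold.** The upper and lower bounds now meet.

**Proposition 4.** *There are constants $c,C>0$, depending only on $\beta,L,P,\kappa$, such that for $\varepsilon\le c$ and $t=\lceil\log(1/\varepsilon)\rceil$,*

$$
\Big(2\sum_{j=0}^t\rho^j\Big)^{ct}\le N(\varepsilon)\le\Big(2\sum_{j=0}^t\rho^j\Big)^{Ct}.
$$

*The class $\mathcal E$ can be solved with a number of operations polynomial in $\ell$ and $1/\varepsilon$ if and only if $\rho<1$.*

*Proof.* The upper bound is Proposition 2.

For the lower bound take $T=n=\lfloor c_1t\rfloor$, with a constant $c_1$ so small that the accuracy condition of Proposition 3 holds. For small $\varepsilon$ one has $n\ge1$ and $t\le Cn$, so $S_t\le S_n^C$. Let $r$ be the largest integer with $r^{4r}\le256S_n$. Then $r\ge2$, and

$$
256S_n<(r+1)^{4(r+1)}\le r^{12r}=k^{12}.
$$

Hence $N(\varepsilon)\ge k^T/2\ge k^{T/2}\ge(256S_n)^{T/24}\ge(2S_t)^{ct}$.

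If $\rho<1$, then $S_t\le1/(1-\rho)$ and the upper bound is polynomial in $1/\varepsilon$. If $\rho\ge1$, fix any $r$ and take $n=k^4$, which is admissible since $S_n>n$. The dimension is then at most $k^{11}$, whatever $T$ is. Letting $T$ grow shows that at least $\varepsilon^{-c\log k}$ draws are needed in this fixed dimension, for all sufficiently small $\varepsilon$. As $k$ is arbitrarily large, no polynomial bounds the cost. □

**Corollary 1.** *As $\varepsilon\to0$, the exponent $\log N(\varepsilon)/\log(1/\varepsilon)$ is of order $\log\frac2{1-\rho}$ if $\rho<1$, of order $\log\log(1/\varepsilon)$ if $\rho=1$, and of order $(\log\rho)\log(1/\varepsilon)$ if $\rho>1$.*

An economist usually knows the law of the shocks, so one may ask whether the lower bound depends on hiding it. Call an economy *explicit* if:

- $F=-\frac12(|x|^2+|y|^2)$, $X$ is a rational box, and $Z$ is a finite set of bit strings;
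- a given Boolean circuit maps each $z$ to its rational linear constraints and to the list of its successors, with their rational probabilities.

**Proposition 5.** *Let $\beta$, $P$ and the $\theta_s$ be rational, with $\rho\ge1$. Suppose that a randomized algorithm attains accuracy $\varepsilon$ on all explicit economies in $\mathcal E$, in time polynomial in $1/\varepsilon$ and the length of the input. Then, for every $\eta>0$, satisfiability of 3-CNF formulas in $\nu$ variables can be decided with bounded error in time $O(2^{\eta\nu})$. That is, the randomized Exponential Time Hypothesis fails.*

*Proof.* The sparsification lemma (Impagliazzo, Paturi and Zane 2001) states that, for every $\eta>0$, a 3-CNF formula is a disjunction of at most $2^{\eta\nu}$ such formulas with $O_\eta(\nu)$ clauses each. These are computable in time $2^{\eta\nu}\operatorname{poly}(\nu)$. Replace the occurrences of each variable by copies linked by a cycle of implications. It then suffices to treat formulas in which each variable occurs at most three times.

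Fix an even $r\ge4$, put $n=k^4$, and add dummy variables so that $\nu=rT$. The next step is the arithmetization of Lund, Fortnow, Karloff and Nisan (1992). Represent the literals by $\xi_j$ and $1-\xi_j$, and each clause by $1-\prod(1-\text{literal})$. Let $\varphi$ be the product over clauses. For $\mu\in\mathbb F_q^\nu$ define

$$
\Phi(\xi)=\varphi(\xi)\prod_j(1-\xi_j+\mu_j\xi_j),\qquad a(\omega)=\sum_{\xi\in\{0,1\}^{\nu-|\omega|}}\Phi(\omega,\xi),
$$

where $|\omega|$ is the length of $\omega$. As $\Phi$ has degree at most $4$ in each variable, $a$ is a labelling of depth $\nu$. Its leaf labels are computable in polynomial time.

Since $r$ is even, $\sqrt d$ is an integer. The unrelaxed economy that Proposition 3 associates with $a$ is therefore explicit, and for fixed $r$ it can be constructed in time polynomial in $\nu$. By (10), accuracy $\alpha_0/8$ reveals $a(\emptyset)$ with probability at least $15/16$, and $1/\alpha_0=O_r(R^{\nu/r})$. Let $p$ be the degree of the running time. Repetition and a majority vote find $a(\emptyset)$, with error probability at most $4^{-\nu}$, in time $R^{p\nu/r}\operatorname{poly}(\nu)$.

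The root label is a multilinear polynomial in $\mu$, with one monomial for each satisfying assignment. It vanishes if the formula is unsatisfiable. Otherwise, by induction on the number of variables, it is nonzero at a uniform $\mu$ with probability at least $(1-1/q)^\nu\ge4^{-\nu/q}$. Trying $\lceil2\cdot4^{\nu/q}\rceil$ independent values of $\mu$ decides satisfiability in time $4^{\nu/q}R^{p\nu/r}\operatorname{poly}(\nu)$. Neither $R$ nor $p$ depends on $r$, so a large $r$ gives the claim. □

**2.5. Discussion.** Rendahl (2006) observed that a state dependent constraint places next period's multiplier inside the expectation of the Euler equation. Proposition 4 says when this matters for cost. Marginal values are carried back with the factor $\beta\theta$, and their slopes with the factor $\beta\theta^2$. The second factor sets the threshold. In control theory, $\rho<1$ is the condition for mean square stability of the scalar system with coefficients $\sqrt\beta\,\theta_s$ (Costa, Fragoso and Marques 2005).

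The construction also shows why discounting does not remove the difficulty. Debt accumulates curvature over $n$ periods, but information does not have to travel through those periods. The prospect of carrying the debt ties today's choice closely to yesterday's provision. Each period therefore multiplies the number of events that must be examined by $k$, while it weakens the signal only by the constant $R$.

The algorithm evaluates the policy at a state and does not tabulate it. This suffices for simulation. If it is run afresh in every period, summing (7) shows that the expected discounted loss is at most $\varepsilon^2/(2(1-\beta))$.

Three limitations should be noted. The exponent in Proposition 2 is large and grows as $\beta\to1$, so no claim about practical speed is made. The lower bounds concern the worst case, and a particular model with $\rho\ge1$ may be easy. Finally, the bounds $\theta_s$ and $L$ depend on the units in which the states are measured, and must be verified in the same units.

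## 3. Examples

The first two examples are many-dimensional relatives of those in Rendahl (2006), and the third has two regimes.

A change of units is needed first. Suppose that the constraints have the form of Lemma 1(a). Divide $F$ by its modulus of strong concavity in $y$, and suppose that then $\operatorname{diam}X\le R$, $|\nabla F|\le R$ and $|F|\le R^2$. Dividing the states by $R$ and the returns by $R^2$ produces the bounds in i and iv. It leaves $L$ and $\theta_s$ unchanged and replaces $\varepsilon$ by $\varepsilon/R$.

**3.1. Irreversible investment.** (Christiano and Fisher 2000) A planner holds capital $x_j$ in each of $\ell$ countries. Investment $i_j=y_j-(1-\delta)x_j$ must lie in $[0,\bar\imath]$, where $0<\delta<1$, and $X=(0,\bar\imath/\delta)^\ell$. Consumption per head and the return are

$$
\bar c=\frac1\ell\sum_j\Big(z_jf(x_j)-i_j-\frac\phi2i_j^2\Big),\qquad F=\ell\,U(\bar c),
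$$

with $\phi>0$. The production function $f$ is concave and twice continuously differentiable on $[0,\bar\imath/\delta]$. Utility is concave and twice continuously differentiable, with $U'>0$. The productivities lie in a fixed compact subset of $(0,\infty)$ and follow any Feller process. The parameters are assumed to keep $\bar c$ in a fixed compact subset of $(0,\infty)$.

Both $\|\nabla^2\bar c\|$ and $|\nabla\bar c|^2$ are $O(1/\ell)$. The Hessian

$$
\nabla^2F=\ell U'\nabla^2\bar c+\ell U''\nabla\bar c\,\nabla\bar c^{\top}
$$

is therefore bounded independently of $\ell$. Its block in $y$ is at most $-\phi(\min U')I$. So $L$ is independent of $\ell$, and one may take $R=O(\sqrt\ell)$.

Lemma 1(a) applies with $B=(1-\delta)I$, which gives $\rho=\beta(1-\delta)^2<1$. The model can be solved at a cost polynomial in $\ell$ and $1/\varepsilon$, although any of the $2^\ell$ sets of countries may be constrained.

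**3.2. Incomplete markets.** (Aiyagari 1994) A household with income $z_0$ holds $\ell$ assets with gross returns $z_j$ and pays quadratic trading costs:

$$
\bar c=z_0+\frac1\ell\sum_j\Big(z_jx_j-y_j-\frac\phi2(y_j-x_j)^2\Big).
$$

Its portfolio must lie in a nonempty compact convex set $D(z)\subset[-b,b]^\ell$, continuous in $z$. This set may combine debt limits, short-sale restrictions and limits on total exposure. Take $X=(-2b,2b)^\ell$ and $F=\ell U(\bar c)$, with the conditions of section 3.1 on utility, shocks and consumption.

The return function is handled as before, and the pass-through is $B=0$. The cost is again polynomial, and LICQ is not needed.

**3.3. Debt in a crisis.** Add to the capital stocks of section 3.1 debts of a fixed number of maturities, with a return function that satisfies iv after rescaling. In normal times, debts are chosen freely within a fixed box. In a crisis they cannot be repaid before maturity, and they accumulate at a gross rate $\lambda>1$, with bounded new borrowing as in (8). The pass-through bounds are $1-\delta$ in normal times and $\lambda$ in a crisis.

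With two regimes, $\rho<1$ is equivalent to

$$
K_{11}<1\qquad\text{and}\qquad(1-K_{11})(1-K_{22})>K_{12}K_{21}.
$$

Let $\beta=0.95$ and $\delta=0.1$. Suppose that a crisis begins with probability $0.05$ and continues with probability $0.5$. The threshold is then $\lambda\approx1.357$. If the crisis is instead the only regime, the threshold is $\beta^{-1/2}\approx1.026$, which is below the steady state gross interest rate $1/\beta\approx1.053$. A strong constraint is thus compatible with polynomial cost as long as the regime in which it applies is sufficiently short-lived.

## 4. Conclusion

For bounded, smooth economies that are strongly concave in the choice and satisfy Assumption 1, polynomial solvability in the worst case is decided by the pass-through of the constraints. When $\rho<1$, multilevel time iteration needs a number of operations that is polynomial in $1/\varepsilon$ and independent of the dimension. Debt limits and irreversible investment, in the forms of section 3, fall on this side. When $\rho\ge1$, no method is polynomial on the whole class. In both cases multilevel time iteration attains the optimal dimension-free cost up to a constant factor in the exponent.

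It remains to find the best exponent below the threshold, and a criterion that uses only the constraints that bind along optimal paths. The proofs also rely on the existence of a planner's problem. Whether a similar threshold governs equilibria with distortions is open.
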